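# Euclidean $k$-center Clustering Under Stability: The Threshold Is $\sqrt{2+\sqrt3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Haghtalab and White proved that $k$-center becomes tractable at perturbation resilience exactly 2, for both symmetric and asymmetric distances. We ask where this transition lies for Euclidean distances, and show that it lies at
$$\alpha_0=\sqrt{2+\sqrt3}=2\cos15^\circ\approx1.932.$$
A deterministic polynomial-time algorithm finds the optimal clustering of every $\alpha_0$-resilient Euclidean instance, in any dimension. For every smaller factor, no polynomial-time algorithm exists even in the plane, unless NP = RP. The threshold is also below 2 in every uniformly convex norm, but it equals 2 in the $\ell_1$ and $\ell_\infty$ planes.

## 1 Introduction

A town wants to build fire stations at $k$ of its $n$ sites so that no site is far from a station. This is the $k$-center problem. It is NP-hard, and 2 is the best approximation ratio possible in general metrics [Gon85, HS85].

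Bilu and Linial [BL12] proposed studying inputs whose optimal solution survives small errors in the data. An instance is *$\alpha$-perturbation resilient* ($\alpha$-PR) if stretching distances by factors of at most $\alpha$ never changes the optimal clustering. Balcan, Haghtalab and White [BHW] showed that $k$-center is solvable under 2-PR and hard under $(2-\varepsilon)$-PR. Enlarging the class of distances to asymmetric ones does not move this threshold.

We shrink the class instead. If the sites are points on a map, or vectors in $\mathbb R^m$, is the threshold still 2? Does it depend on the dimension?

### 1.1 Our results and techniques

As in [BHW], centers are chosen among the input points. All hardness statements assume NP $\ne$ RP.

| Distances | Polynomial time | Hard | Source |
|---|---|---|---|
| general, symmetric or asymmetric | $\alpha\ge2$ | $\alpha<2$ | [BHW] |
| Euclidean, any dimension $\ge2$ | $\alpha\ge\alpha_0$ | $\alpha<\alpha_0$ | Theorems 3.1, 4.1 |
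| uniformly convex norm | some $\alpha<2$ | | Theorem 5.1 |
| $\ell_1$ or $\ell_\infty$ plane | $\alpha\ge2$ | $\alpha<2$ | [BHW], Theorem 5.2 |

**The algorithm.** Under 2-PR, different clusters of a symmetric instance are more than the optimal radius $r^*$ apart [CG18], so thresholding reveals them. Below 2 this fails even on a line. Clusters can touch, and a ball that straddles two of them can look exactly like a true cluster. We discard such balls by constraint propagation. If a false center survived, it would force a neighboring cluster to use a false center too, and so on. Below $\alpha_0$ these chains can branch and merge, and so encode satisfiability. At $\alpha_0$, a four-point inequality shows that a chain yields a second near-optimal clustering, which resilience forbids.

**The lower bound.** A hard resilient instance must have only one near-optimal clustering. We enforce this with positive weights that make every small dominating set a perfect one. Such weights require a linear dependency involving all constraints of the formula being encoded. We create one without losing planarity by replacing each clause with an octahedron.

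### 1.2 Related work

**Perturbation resilience.** Center-based clustering was solved under 3-PR [ABS12], then $(1+\sqrt2)$-PR [BaL16], and then 2-PR [AMM17]. The last paper needs resilience only to perturbations that are metrics. Chekuri and Gupta [CG18] proved that the $k$-center LP is integral under the same condition. To our knowledge, 2 was the best published factor for Euclidean $k$-center. For $k$-means in fixed dimension, any stability factor above 1 suffices, under a definition that fixes the optimal centers [FKS19].

**Hardness.** Perfect domination underlies the lower bounds of [BR14] and [BHW], which use non-Euclidean metrics with two distances. The constant $\alpha_0$ appears in Mentzer's theorem that planar $k$-center is NP-hard to approximate below $\alpha_0$ [Men88, Che21]. The idea of laying out a graph as long chains of points with small junctions goes back to that work and to Feder and Greene [FG88]. Inapproximability does not imply hardness under resilience, because the hard instances need not be resilient. Our contributions are the resilient instances and the matching algorithm.

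## 2 Preliminaries and basic properties

An instance is a metric space $(S,d)$ on $n$ points and an integer $k<n$. The *radius* of $H\subseteq S$ is $\max_{p\in S}\min_{h\in H}d(h,p)$. An *optimal clustering* is the Voronoi partition, with ties broken in any way, of a $k$-set of minimum radius $r^*$. Fix one, $C_1,\dots,C_k$, with centers $c_1,\dots,c_k$.

An *$\alpha$-perturbation* is a function $d'$ with $d\le d'\le\alpha d$. The instance is

- *$\alpha$-PR* if $C_1,\dots,C_k$ is the only optimal clustering under every $\alpha$-perturbation;
- *$\alpha$-metric PR* if this holds for every $\alpha$-perturbation that is a metric;
- *$\alpha$-approximation stable* if $C_1,\dots,C_k$ is the only partition into $k$ parts, each within distance $\alpha r^*$ of some point of $S$.

An optimal clustering under $d'$ has radius at most $\alpha r^*$ under $d$. So approximation stability implies PR, which implies metric PR. Our algorithm assumes the weakest condition and our hard instances satisfy the strongest. The three conditions therefore have the same threshold.

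Under metric PR, an optimal center set for a metric perturbation has exactly one point in each $C_i$. That point is the *unique* nearest center of every point of $C_i$, since a tie would give a second optimal clustering.

In the analysis of the algorithm we scale so that $r^*=1$, and we write
$$\beta=\alpha(\alpha-1),\qquad Z_i=\{z\in C_i:\ d(z,y)\le\alpha\text{ for all }y\in C_i\}.$$
Every $z\in C_i$ with $d(c_i,z)\le\alpha-1$ lies in $Z_i$.

Part (a) below is essentially from [BHW]. Part (b) is a form of center proximity [ABS12], proved with the shortcut argument of [AMM17].

**Lemma 2.1.** *Let the instance be $\alpha$-metric PR, and let $i\ne j$.*

*(a) Every $k$-set of radius at most $\alpha$ consists of one point from each of $Z_1,\dots,Z_k$.*

*(b) If $p\in C_i$, $z'\in Z_i$ and $z\in Z_j$, then $d(z,p)>\alpha\min\{1,d(z',p)\}$.*

*(c) If $p\in C_i$, $d(c_i,p)>\alpha-1$ and $z\in Z_j$, then $d(z,p)>\beta$.*

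*Proof.* (a) Let $g(x)=\max\{x,\alpha\min(x,1)\}$. Then $g$ is nondecreasing and $g(x)/x$ is nonincreasing, so $d_1=g\circ d$ is a metric $\alpha$-perturbation. Its optimal radius is $g(1)=\alpha=g(\alpha)$. Thus a $k$-set of $d$-radius at most $\alpha$ is optimal under $d_1$. It has one point $h$ in each cluster, and $d(h,y)\le d_1(h,y)\le\alpha$ for all $y$ in that cluster.

(b) Let $\rho=\alpha\min\{1,d(z',p)\}=d_1(z',p)$, and suppose $d(z,p)\le\rho$. Add to $d_1$ an edge $\{z,p\}$ of length $\rho$, and let $d_2$ be the shortest-path metric. Then $d\le d_2\le d_1$, so $d_2$ is a metric $\alpha$-perturbation.

Take an optimal center set under $d_2$, a center $h$, and a point $y$ in its cluster. Every point on a shortest path from $h$ to $y$ has $h$ as a nearest center, so it lies in the same cluster. The path therefore avoids the new edge, and $d_2(h,y)=d_1(h,y)$. Hence the optimal radius under $d_2$ is at least $\alpha$.

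It follows that $\{z,z'\}\cup\{c_l:l\ne i,j\}$ is optimal under $d_2$. But $d_2(z,p)\le\rho=d_2(z',p)$, so $z'$ is not the unique nearest center of $p$, a contradiction.

(c) Apply (b) with $z'=c_i$. ∎

## 3 Euclidean $k$-center under $\alpha_0$-PR

**Theorem 3.1.** *There is a deterministic polynomial-time algorithm that returns the optimal clustering of every $\alpha_0$-metric PR instance of Euclidean $k$-center. The dimension and $k$ are part of the input.*

Throughout this section $\alpha=\alpha_0$. We use the inequalities $\beta>\sqrt3$ and $1/\alpha<\alpha-1<1$.

### 3.1 Closed sets and the algorithm

The idea is to keep a candidate center only if the rest of $S$ can be covered by candidates that could coexist with it. For a trial radius $r$, let
$$B(u)=\{p\in S:d(u,p)\le r\},\qquad B_0(u)=\{p\in S:d(u,p)\le(\alpha-1)r\}.$$
Call $u$ and $v$ **compatible** if
$$d(y,p)>\alpha\,d(u,p)\quad\text{for all }p\in B(u),\ y\in B_0(v),$$
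and the same holds with $u$ and $v$ exchanged.

Call $R\subseteq S$ **closed** if for every $u\in R$ and $p\in S\setminus B(u)$, some $v\in R$ compatible with $u$ has $p\in B(v)$.

A union of closed sets is closed, so each $X\subseteq S$ has a largest closed subset, $\operatorname{core}(X)$. To compute it, repeatedly delete any point that violates the condition in the current set.

For $r=r^*$ we will prove three facts.

**Fact 1.** *$B(c_i)=C_i$ for all $i$, and the optimal centers are pairwise compatible. Two points of the same cluster are never compatible.*

**Fact 2.** *If $R$ is closed and $R\cap C_i=\{u\}$, then $u\in Z_i$.*

**Fact 3.** *If $R\subseteq Z_1\cup\dots\cup Z_k$ is closed, then $B(z)\subseteq C_i$ for all $z\in R\cap C_i$.*

> **Algorithm 1.** For each positive pairwise distance $r$, in increasing order:
>
> 1. Let $Y$ be the set of $u\in S$ with $u\in\operatorname{core}(\{u\}\cup\{v:v\text{ is compatible with }u\})$.
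> 2. List the distinct inclusion-maximal sets among the balls $B(z)$, $z\in\operatorname{core}(Y)$.
> 3. If these are $k$ sets that partition $S$, output them and stop.

Step 1 adapts the singleton consistency test from constraint satisfaction [DB97].

*Proof of Theorem 3.1, given the facts.* The algorithm cannot stop at $r<r^*$. Let $r=r^*$. By Fact 1 the optimal centers are pairwise compatible and form a closed set. They therefore lie in $Y$, and hence in $\operatorname{core}(Y)$.

If $u\in Y\cap C_i$, the core computed for $u$ meets $C_i$ only in $u$, by Fact 1. So $u\in Z_i$ by Fact 2. By Fact 3, every ball in Step 2 lies inside a cluster. Each cluster is one of these balls, so the maximal balls are exactly $C_1,\dots,C_k$.

All steps take polynomial time. For rational coordinates, the comparisons can be made exactly on squared distances in the fixed field $\mathbb Q(\alpha_0)$. ∎

### 3.2 A geometric lemma

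All uses of Euclidean geometry are collected here. Part (iii) is the observation behind the Euclidean $k$-supplier algorithm of [NSS13]. Parts (iv) and (v) are where the value of $\alpha_0$ matters.

**Lemma 3.2.** *The following hold in Euclidean space.*

*(i) If $d(c,q)>\alpha$, the set of points within distance 1 of both $c$ and $q$ has diameter at most $\alpha-1$.*

*(ii) If $d(c,p)\le1$, the set $\{y:d(c,y)\le1,\ d(p,y)>\alpha d(c,y)\}$ has diameter at most $\alpha$.*

*(iii) No four points satisfy $d(q,c)\le1$, $d(q,w)\le d(q,v)\le1$, and*
$$d(c,v)>\beta,\qquad d(c,w)>\beta,\qquad d(v,w)>\beta\, d(q,v).$$

*(iv) Let $v,v',q$ be pairwise within distance 1, and let $d(u,v),d(u',v')\le1$. Then the following cannot all hold:*
$$d(u,q)>\alpha,\quad d(u',q)>\alpha,\quad d(u,v')>\alpha\,d(u',v'),\quad d(u',v)>\alpha\,d(u,v).$$

*(v) Let $u,p,q$ be within distance 1 of $c$, with $d(u,p),d(u,q)>\alpha$. If $d(v,q)\le1$ and $d(v,c)>\alpha\,d(u,c)$, then $d(v,p)\le\alpha$.*

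*Proof.* Put $\gamma=\alpha^2=2+\sqrt3$. Then $4-\gamma=1/\gamma$, $(\gamma-1)^2=2\gamma$ and $\sqrt3\,\gamma=2\gamma-1$.

(i) By the parallelogram law, each such point has squared distance at most $1-\gamma/4=1/(4\gamma)$ from $(c+q)/2$. The diameter is thus at most $1/\alpha$.

(ii) Take $c=0$. Squaring $d(p,y)>\alpha\|y\|$ and completing the square gives
$$\Big\|y+\frac{p}{\gamma-1}\Big\|^2<\frac{\gamma\|p\|^2}{(\gamma-1)^2}\le\frac12 .$$
The diameter is thus at most $\sqrt2$.

(iii) Take $q=0$. If $\|x\|,\|y\|\le\ell$ and $\|x-y\|>\sqrt3\,\ell$, then $\langle x,y\rangle<-\ell^2/2\le-\|x\|\|y\|/2$. So $c,v,w$ are nonzero with pairwise angles above $120^\circ$. The sum of their three unit vectors would then have negative squared length.

For the last two parts, write $[xy]=d(x,y)^2$. Any four points satisfy
$$\sqrt3\,\big([ux]+[uy]-\gamma[ou]\big)+[xy]\ \le\ \gamma\big([ox]+[oy]\big).\tag{1}$$
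Indeed, with $o=0$, the right side minus the left side equals $\|\sqrt3\,u+x+y\|^2$.

(iv) Suppose all four inequalities hold. Apply (1) with $(o,u,x,y)$ equal to $(v,u,v',q)$ and to $(v',u',v,q)$:
$$\sqrt3\,\gamma\big([u'v']+1-[uv]\big)+[v'q]<\gamma\big([vv']+[vq]\big),$$
$$\sqrt3\,\gamma\big([uv]+1-[u'v']\big)+[vq]<\gamma\big([vv']+[v'q]\big).$$
Adding them gives the contradiction
$$2\sqrt3\,\gamma<2\gamma[vv']+(\gamma-1)\big([vq]+[v'q]\big)\le4\gamma-2=2\sqrt3\,\gamma.$$

(v) Let $a=1-[cu]\ge0$ and $b=1-[cp]\ge0$. Applying (1) to $(c,u,p,q)$ gives $\sqrt3\,\gamma(1+a)+[pq]<\gamma(2-b)$, that is,
$$[pq]<1-\sqrt3\,\gamma a-\gamma b.$$
Suppose $d(v,p)>\alpha$. Applying (1) to $(q,v,c,p)$ gives $\sqrt3\,\gamma(1-a)+1-b<\gamma(1+[pq])$, that is,
$$[pq]>1-\sqrt3\,a-b/\gamma.$$
Since $\gamma>1$, these two bounds contradict each other. ∎

### 3.3 Proof of Facts 1 and 3

*Proof of Fact 1.* Suppose that $p\in C_i$ and $d(c_j,p)\le1$ for some $j\ne i$. By Lemma 2.1(c), $d(c_i,p)\le\alpha-1$, so $p\in Z_i$. By Lemma 2.1(b), $d(p,y)>\alpha d(c_j,y)$ for all $y\in C_j$. Lemma 3.2(ii) then gives $Z_j=C_j$.

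We may therefore apply Lemma 2.1(b) to the point $c_j$, with $z=p$ and any $z'=y\in C_j$. This gives $1\ge d(p,c_j)>\alpha d(y,c_j)$. So $C_j$ lies within $1/\alpha$ of $c_j$, and within $1+1/\alpha<\alpha$ of $p$.

The $k-1$ points $\{p\}\cup\{c_l:l\ne i,j\}$ thus have radius at most $\alpha$. Since $r^*=1$, some cluster other than $C_j$ has at least two points. Adding a second point of that cluster gives a $k$-set that contradicts Lemma 2.1(a). Hence $B(c_j)=C_j$ for all $j$.

Now $B_0(c_j)\subseteq Z_j$, so Lemma 2.1(b) shows that the optimal centers are pairwise compatible.

Finally, compatible points $u,v$ have disjoint balls. A common point $p$ would satisfy both $d(v,p)>\alpha d(u,p)$ and $d(u,p)>\alpha d(v,p)$. The balls of two points of $C_i$ share $c_i$, so such points are not compatible. ∎

*Proof of Fact 3.* Suppose $z\in R\cap C_i$ and $p\in B(z)\cap C_j$ with $j\ne i$. By Fact 1, $c_j\notin B(z)$. So some $v\in R$ compatible with $z$ has $c_j\in B(v)$. Then $v\in C_j$ by Fact 1, and hence $v\in Z_j$.

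Compatibility gives $d(v,p)>\alpha d(z,p)$. Since $d(z,p)\le1$, Lemma 2.1(b) gives $d(z,p)>\alpha d(v,p)$. These cannot both hold. ∎

### 3.4 Proof of Fact 2

Call $q\in C_i$ *private* if $d(c_j,q)>\alpha$ for all $j\ne i$. We first show that a closed set can reach a private point from at most one other cluster.

**Lemma 3.3.** *Let $R$ be closed and let $q\in C_i$ be private. Then $(R\cap B(q))\setminus C_i$ is contained in a single cluster.*

*Proof.* Suppose $v\in C_j$ and $w\in C_l$ lie in $R\cap B(q)$, with $i,j,l$ distinct and $d(q,w)\le d(q,v)$.

Assume first that $d(v,w)\le1$. By Lemma 2.1(b),
$$d(c_j,w)>\alpha d(c_l,w)\qquad\text{and}\qquad d(c_l,v)>\alpha d(c_j,v).$$
Since $q$ is private, this contradicts Lemma 3.2(iv) with $u=c_j$, $u'=c_l$ and $v'=w$.

So $w\notin B(v)$, and some $y\in R$ compatible with $v$ has $w\in B(y)$. Compatibility gives $d(v,w)>\alpha d(y,w)$ and $d(y,q)>\alpha d(v,q)$. Therefore
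$$d(v,w)>\alpha\big(d(y,q)-d(q,w)\big)>\beta\,d(q,v).$$
Since $q$ is private, $d(c_j,v)$ and $d(c_l,w)$ exceed $\alpha-1$. By Lemma 2.1(c), $d(c_i,v)$ and $d(c_i,w)$ exceed $\beta$. This contradicts Lemma 3.2(iii) with $c=c_i$. ∎

*Proof of Fact 2.* Write $R_i=R\cap C_i$. Call $i$ **displaced** if $R_i$ is nonempty, is disjoint from $Z_i$, and has diameter at most $\alpha-1$. It suffices to show that no index is displaced. Suppose some index is, and fix a point $u_i\in R_i$ for every displaced $i$.

**Claim.** *For each displaced $i$ there is a displaced $j$ such that every point of $C_i$ is within $\alpha$ of $u_i$ or $u_j$.*

By Lemma 2.1(a), replacing $c_i$ by $u_i$ among the optimal centers gives radius greater than $\alpha$. So some point $q$ is farther than $\alpha$ from $u_i$ and from every $c_l$ with $l\ne i$. This $q$ is a private point of $C_i$, and $d(c_i,q)>\alpha-1$.

Since $R_i$ has diameter at most $\alpha-1$, it is disjoint from $B(q)$. Since $R$ is closed, some $v\in R\cap B(q)$ is compatible with $u_i$. Let $v\in C_j$, so $j\ne i$. By Lemma 3.3, $R\cap B(q)\subseteq C_j$.

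We show that $j$ is displaced. A point of $R_j\setminus B(q)$ would need a compatible point in $R\cap B(q)\subseteq C_j$, which Fact 1 excludes. Hence $R_j\subseteq B(q)\cap B(c_j)$. By Lemma 3.2(i), $R_j$ has diameter at most $\alpha-1$. By Lemma 2.1(c), every point of $Z_j$ is farther than $\beta>1$ from $q$, so $R_j\cap Z_j=\emptyset$.

Now $u_j\in B_0(v)$ and $c_i\in B(u_i)$. Compatibility of $u_i$ and $v$ therefore gives $d(u_j,c_i)>\alpha d(u_i,c_i)$. Also $d(u_j,q)\le1$. By Lemma 3.2(v), every $p\in C_i$ with $d(u_i,p)>\alpha$ has $d(u_j,p)\le\alpha$. This proves the claim.

Replace $c_i$ by $u_i$ for all displaced $i$ simultaneously. By the claim, the resulting $k$-set has radius at most $\alpha$. It contains a point outside $Z_1\cup\dots\cup Z_k$, contradicting Lemma 2.1(a). ∎

## 4 Lower bound in the plane

**Theorem 4.1.** *Fix $1\le\alpha<\alpha_0$. Unless NP = RP, no polynomial-time algorithm finds the optimal clustering of all $\alpha$-approximation stable $k$-center instances in the Euclidean plane. The same therefore holds under $\alpha$-PR.*

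A *planar system* is a set of equations $x+y+z=1$ over $\{0,1\}$, each on three distinct variables, whose variable–equation incidence graph is planar. We use three known results.

- 3SAT reduces to planar systems in polynomial time, preserving the number of solutions [HMRS98, Theorems 3.2 and 3.8].
- Unless NP = RP, no polynomial-time algorithm accepts all uniquely satisfiable 3SAT formulas and rejects all unsatisfiable ones [VV86].
- A planar graph of maximum degree at most 4 can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths [Val81].

We turn a planar system into a network, then into a graph, and then into a point set.

### 4.1 From equations to a network

For each equation $x+y+z=1$, introduce fresh variables $x',y',z'$. Replace the equation by the seven equations obtained by priming a nonempty subset of its variables. Subtracting pairs of these gives $x=x'$, $y=y'$ and $z=z'$, so solutions correspond bijectively.

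The seven equations are the faces of an octahedron other than $xyz$. Drawing $xyz$ as the outer face shows that the new system is planar.

Give an equation $E$ the coefficient $\lambda_E=1,-2$ or $3$ according as it has one, two or three primes. Every variable $t$ occurs at least three times and satisfies
$$\sum_{E\ni t}\lambda_E=0.\tag{2}$$
Indeed, an octahedron contributes $1+1-2$ to an unprimed variable and $1-2-2+3$ to a primed one.

Now replace each variable by a directed cycle with one node per occurrence, in the cyclic order of the planar drawing. Join each such node to its equation $E$ by an arc of weight $|\lambda_E|$. If $\lambda_E>0$, direct the arc toward $E$ and call $E$ a *sink*. Otherwise direct it away from $E$ and call $E$ a *source*.

By (2), the cycle arcs can be given positive weights so that incoming weight equals outgoing weight at every cycle node. Scale all arc weights $\mu_e$ into $(0,\frac1{10}]$.

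Call the cycle nodes *forks*. A fork has either one incoming and two outgoing arcs, or the reverse. Its lone arc is the *stem*, and the other two are *prongs*. The weight of the stem is the sum of the weights of the prongs.

Call a set of arcs *valid* if it contains exactly one arc at each source and sink, and all or none of the arcs at each fork. Valid sets correspond bijectively to solutions of the system.

### 4.2 From the network to domination

We build a graph $G$ with positive vertex weights $w$.

For each arc $e$, create two *joints* $m_e^-,m_e^+$ of weight $\mu_e$, belonging to its tail and head respectively. Add a triangle $u_e^-u_e^+o_e$ with weights $\frac1{10},\frac1{10},\frac45-\mu_e$, and the edges $m_e^-u_e^-$ and $m_e^+u_e^+$.

For each node of the network, with joints $m_1,m_2,m_3$, add one of the following gadgets.

- **Source**, with arc weight $\mu$: a triangle $a_1a_2a_3$ and the edges $a_tm_t$. Each $a_t$ has weight $(1-\mu)/3$.
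- **Sink**, with arc weight $\mu$: a hexagon $a_1b_1a_2b_2a_3b_3$ and the edges $a_tm_t$, $b_tm_t$. Each hexagon vertex has weight $(1-\mu)/3$.
- **Fork**, with stem joint $m_1$ of weight $\mu$: a path $m_1ba$ and a triangle $am_2m_3$. Both $a$ and $b$ have weight $(1-\mu)/2$.

Let $N[v]$ be the closed neighborhood of $v$, and call $v$ *tight* if $w(N[v])=1$. Every vertex named $a$, $b$ or $u$ is tight. The remaining vertices have $w(N[v])<1$: the value is $1-\mu_e$ for $o_e$, and at most $\frac23+\frac3{10}$ for a joint.

A *code* is a set of tight vertices whose closed neighborhoods partition the vertex set $V$.

**Lemma 4.2.** *The codes of $G$ correspond bijectively to the valid sets. Each has size $k=\#\text{arcs}+\#\text{forks}+\#\text{sources}+2\,\#\text{sinks}$. If a code exists, then every dominating set of size at most $k$ is a code.*

*Proof.* A set of tight vertices dominates every non-joint exactly once if and only if it contains exactly

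- one of $u_e^-,u_e^+$ for each arc;
- one $a_t$ at each source;
- one antipodal pair of the hexagon at each sink;
- one of $a,b$ at each fork.

Such a set has size $k$. Call $e$ *active* if $u_e^+$ is chosen. The joints of an active arc are dominated exactly once if and only if the tail gadget dominates its joint and the head gadget does not. For an inactive arc the condition is reversed.

A source gadget dominates exactly one of its joints, and a sink gadget all but one. In both cases the choices correspond bijectively to the three joints. A fork gadget dominates either just its stem joint or just its two prong joints. So the gadget choices can be completed to a code exactly when the active arcs form a valid set, and the completion is then unique.

If a code exists, then $w(V)=k$. A dominating set $D$ with $|D|\le k$ then satisfies
$$k=w(V)\le\sum_{v\in D}w(N[v])\le|D|\le k.$$
So every vertex of $D$ is tight. Since the weights are positive, no vertex is dominated twice. ∎

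We will need to lengthen edges. To *stretch* an edge $xy$ lying in no triangle, replace it by a path $x\,p\,q\,s\,y$ with
$$w(p)=w(y),\qquad w(q)=1-w(x)-w(y),\qquad w(s)=w(x).$$
Here $w(q)>0$, because $x$ has another neighbor. The new vertices are tight, and all old neighborhood weights are unchanged.

A code of the new graph contains exactly one of $p,q,s$. It contains $s$ exactly when it contains $x$, and $p$ exactly when it contains $y$. Deleting that one vertex gives a bijection with the codes of the old graph. Hence Lemma 4.2 remains true after stretching, with $k$ increased by one.

### 4.3 From domination to points

**Lemma 4.3.** *In polynomial time we can stretch edges of $G$ and place the vertices at rational points of the plane so that, for some $r_0$, adjacent vertices are within distance $r_0$ and nonadjacent vertices are farther apart than $\alpha r_0$.*

*Proof.* The graph $G$ consists of vertex-disjoint triangles joined by paths of length at most 3, which we call *wires*. At most one wire ends at each corner. Let $K$ be the graph whose vertices are the triangles and whose edges are the wires. It is planar with maximum degree 3.

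Draw $K$ in a square grid. The square grid arises from the hexagonal grid by contracting one class of parallel edges. Undoing the contraction splits each grid point into two adjacent points, each carrying two of its four edges. Place a vertex of degree 3 at the point that carries two of its edges, and route paths through the restored edges as needed. This draws $K$ in the hexagonal grid.

Let $L\ge3$ be a constant integer such that $\theta=L/(L+2)$ satisfies $\theta\alpha_0>\alpha$. Give the regular hexagonal grid edge length $L+2/\sqrt3$. At each grid vertex, *mark* the three points at distance $1/\sqrt3$ along the incident edges. They form an equilateral triangle of side 1.

At a vertex of $K$, keep all three marked points. At a grid vertex in the interior of a wire, keep the two marked points on the wire. In both cases the kept points are mutually adjacent.

On each grid edge used by a wire, divide the segment of length $L$ between its marked points into $L$, $L+1$ or $L+2$ equal steps. Choose these numbers so that every wire keeps its original length modulo 3. The resulting graph is obtained from $G$ by stretching, and all its edges have length in $[\theta,1]$.

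Consider two nonadjacent points.

- If they lie on one grid edge, their distance is at least $2\theta$.
- If they lie on disjoint grid edges, their distance is at least $L$.
- Otherwise they lie on two edges meeting at $120^\circ$, at distances $X\ge1/\sqrt3+\theta$ and $Y\ge1/\sqrt3$ from the common vertex. Their squared distance is
$$X^2+XY+Y^2\ge1+\sqrt3\,\theta+\theta^2\ge\theta^2\alpha_0^2.$$

So nonadjacent points are at distance at least $\theta\alpha_0>\alpha$. Rounding the coordinates to a sufficiently fine constant precision preserves the gap. ∎

*Proof of Theorem 4.1.* Apply these constructions to a 3SAT formula, and let $k$ be the code size of the stretched graph.

Suppose the formula has exactly one satisfying assignment. Then there is exactly one code $D$, and $r^*\le r_0$. Consider any partition into $k$ parts, each within $\alpha r^*$ of a center. By Lemma 4.3, each part lies in the closed neighborhood of its center, so the centers form a dominating set. By Lemma 4.2 this set is $D$, and the parts are the sets $N[v]$, $v\in D$. The instance is therefore $\alpha$-approximation stable.

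Run the supposed algorithm for its polynomial time bound. Accept if it outputs a partition into closed neighborhoods of tight vertices. This accepts every uniquely satisfiable formula. It rejects every unsatisfiable one, because then no code exists. Hence NP = RP. ∎

## 5 Euclidean vs other norms

In this section the algorithm is given the pairwise distances, and we count arithmetic operations and comparisons on them at unit cost.

**Theorem 5.1.** *For every uniformly convex normed space, in particular for $\ell_p$ with $1<p<\infty$, there is an $\alpha<2$ such that Algorithm 1 solves all $\alpha$-metric PR instances in that space in polynomial time.*

*Proof.* Section 3 applies unchanged to any $\alpha\in[\alpha_0,2)$ for which Lemma 3.2 holds. Since $\beta\to2$ as $\alpha\to2$, uniform convexity lets us choose $\alpha$ in this range with the following property:

> If $x,y$ are within 1 of $o$ and $d(x,y)>\beta$, then $y$ is within $\frac14$ of $2o-x$.

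We check the five parts of the lemma, noting that $\beta<\alpha$.

(i) Each point of the set is within $\frac18$ of $(c+q)/2$.

(ii) Two points of the set at distance greater than $\alpha$ would both be farther than $\alpha-1$ from $c$, and hence farther than $\beta$ from $p$. Both would then be within $\frac14$ of $2c-p$, a contradiction.

(iii) Both $v$ and $w$ would be within $\frac14$ of $2q-c$. But $d(v,w)>\beta(\beta-1)>\frac12$.

(iv) We would have $d(u,v)>\alpha-1$, so $d(u',v)>\beta$. Then $v$ and $q$ are both within $\frac14$ of $2v'-u'$, which gives $d(u,q)\le\frac32<\alpha$.

(v) Both $p$ and $q$ are within $\frac14$ of $2c-u$, so $d(v,p)\le\frac32$. ∎

**Theorem 5.2.** *In the $\ell_1$ and $\ell_\infty$ planes, Theorem 4.1 holds for every $\alpha<2$.*

*Proof.* The two planes are isometric by a rational linear map, so consider $\ell_\infty$. Only the geometry of Lemma 4.3 changes. Let $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(-1,-1)$. Use the hexagonal grid whose edge vectors are $(L+2)e_1$, $(L+2)e_2$ and $Le_3$ at one class of vertices, and their negatives at the other. Mark the points at offsets $e_1$, $e_2$ and $0$ along these three edges, again negated at the other class. The segments between marked points have length $L$.

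Points on the three edges at a vertex have offsets $Xe_1$, $Ye_2$ and $We_3$, up to a common sign, with $X,Y\ge1$ and $W\ge0$. Their pairwise distances are $\max(X,Y)$, $X+W$ and $Y+W$. Such a distance is 1 if both points are the marked ones, and at least $1+\theta$ otherwise. Disjoint grid edges are $\Omega(L)$ apart.

For large $L$, all nonadjacent points are therefore at distance at least $2\theta>\alpha$. ∎

## 6 Conclusion and open questions

Dropping symmetry leaves the resilience threshold of $k$-center at 2, while Euclidean geometry lowers it to exactly $\sqrt{2+\sqrt3}$. Measured by this threshold, the plane is as hard as Euclidean space of any dimension. Three questions remain.

- Does Euclidean $k$-center have an $\alpha_0$-approximation algorithm? By Lemma 2.1(a) this would imply Theorem 3.1, but Algorithm 1 gives no guarantee on unstable inputs.
- What is the exact threshold in $\ell_p$ for $p\ne1,2,\infty$?
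- What is the Euclidean threshold when centers may be placed anywhere in space?
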